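# Nonlinear Steerable Layers for the Lorentz Group: Massive Fields, Massless Fields and 2D Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Poincaré-equivariant layers, not assumed linear, on tensor and spinor fields over $\mathbb R^{1,n}$, $n\ge2$. Inputs are continuous or smooth and outputs are continuous. Layers are required to be continuous for locally uniform convergence (of all derivatives, for smooth inputs). Polynomial layers of this kind see only the jet of the input at a point. We show that general layers see much more.

Fields split into an open dense class of *massive* fields and a remainder of *massless* ones, which degenerate along a null hyperplane. On a compact set of massive fields, every continuous steerable map, of any output type, extends to a layer. It is also approximated by an explicit, exactly equivariant architecture with locally bounded receptive field. On massless fields, the layers with scalar output give exactly the continuous $\mathrm O(n-1)$-invariant functions of a transverse profile. Together these results solve the nonlinear steerability constraint for scalar outputs. We also give a sharp bound on the region that a compactly supported input can influence, and show that nonconstant layers from $H^s_{\rm loc}$ to continuous fields exist if and only if $s>1/2$.

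## 1 Introduction

A convolutional network computes its output at a point from a bounded window of the input. This is compatible with rotations, which preserve a ball. It conflicts with boosts, which stretch every window without limit.

The conflict is visible in the Lorentz-steerable kernels constructed by Garbarz [1]. They are obtained by solving a stabilizer condition at one point and steering the solution along a hyperboloid or a light cone. These orbits are unbounded, and truncating a kernel destroys its equivariance. One may therefore ask whether *any* exactly Lorentz-equivariant network can have a nontrivial receptive field and still be evaluated from bounded windows, and if so, what such networks can compute.

We will see that the usual building blocks cannot do this, but that such networks exist in abundance. They are obtained by steering a whole network, over a set of reference frames selected by the input. The distinction between massive and massless orbits in [1] reappears as a distinction between two classes of input fields.

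### 1.1 The nonlinear steerability constraint

Let $E=\mathbb R^{1,n}$ with $n\ge2$, and let $G=\mathrm{Spin}^+(1,n)$ be the connected double cover of $\mathrm{SO}^+(1,n)$. Let $V\neq0$ and $W$ be finite-dimensional real representations of $G$, both written $\rho$. The input feature maps form the space
$$\mathcal F=C^r(E,V),\qquad r\in\{0,\infty\},$$
with the topology of locally uniform convergence of all derivatives of order at most $r$. The symmetries act by
$$(gf)(x)=\rho(g)f(g^{-1}x),\qquad (\tau_af)(x)=f(a+x).$$

A **layer** is a continuous map $\Phi:\mathcal F\to C^0(E,W)$ commuting with these actions. It may be an entire network. Continuity means that the output at a point is determined to a given accuracy by finite-accuracy knowledge of the input in a bounded window. The window may depend on the input and on the accuracy. This assumption excludes operators that need decay at infinity, such as general functions of the wave operator on $L^2$.

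Put $\varphi(f)=(\Phi f)(0)$, so that $(\Phi f)(x)=\varphi(\tau_xf)$. Layers then correspond bijectively to continuous maps $\varphi:\mathcal F\to W$ with
$$\varphi(gf)=\rho(g)\varphi(f),\qquad g\in G. \tag{1}$$
We call these **steerable functionals**, and call them **scalar** when $W=\mathbb R$ is trivial. Equation (1) is the subject of this paper.

### 1.2 Related work

The linear constraint goes back to [2], and its reduction to a stabilizer appears in [3] and [1]. It is solved for compact groups in [4]. Kernels for pseudo-orthogonal groups are parametrized in [5], and [6] contrasts the linear constraints for Galilean and Lorentz boosts. The closest nonlinear result we know is [7], where equivariance under all diffeomorphisms forces operators on scalar fields to be pointwise. In a related spirit, no rest frame can be assigned equivariantly to a Poisson process in Minkowski space [8].

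Averaging against a cutoff is the classical way to handle proper actions [9]. In machine learning it appears as frame averaging [10] and weighted frames [11]. Canonicalization has been developed for non-compact groups acting on functions [12] and for Lorentz-equivariant particle networks [13]. Formula (4) below belongs to this family. What we add is a cutoff that makes the average continuous on the whole space of fields, and a determination of exactly where it fails and of what scalar layers do there.

Our dichotomy is modelled on the Hilbert–Mumford criterion of real invariant theory [14], and our language of boost weights and alignment comes from relativity [15]. Lemma 1 resembles the degeneration of Möbius reparametrizations in the theory of stable maps [16]. The finite-dimensional theory does not apply directly to $\mathcal F$, where alignment involves a whole null hyperplane.

## 2 The solution

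The idea is the following. A very fast observer sees any continuous scalar field as almost constant along the light rays of one null hyperplane. So the observers who see appreciable variation on *every* null hyperplane form a bounded set, over which we can average.

Use the coordinates $u=(x^0-x^n)/\sqrt2$, $v=(x^0+x^n)/\sqrt2$ and $y=(x^1,\dots,x^{n-1})$. Let $b_t\in G$ be the one-parameter group of boosts
$$b_t(u,v,y)=(e^tu,e^{-t}v,y),$$
and let $\Pi=\{u=0\}$. The null hyperplanes through $0$ are the sets $g\Pi$.

Every finite-dimensional representation $Z$ splits into weight spaces $Z_w$, $w\in\frac12\mathbb Z$, on which $b_t$ acts by $e^{wt}$. We write $z_w$ for the components of $z$, and $Z_{\le0}$, $Z_{<0}$, $Z_{\ge0}$ for the corresponding sums. We fix inner products that are invariant under $K=\mathrm{Spin}(n)$ and make the weight spaces orthogonal. The closed Euclidean ball of radius $R$ in $E$ is $B_R$.

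Let $M=\mathrm{Spin}(n-1)\subset K$ be the rotations of $y$, and let $\sigma\in K$ be a rotation by $\pi$ in the $(x^{n-1},x^n)$-plane. Then $\sigma b_t\sigma^{-1}=b_{-t}$, so $\sigma$ reverses weights. The group $M'=M\cup\sigma M$ is a double cover of $\mathrm O(n-1)$.

**Definition.** Give the derivative $\partial_u^i\partial_v^j\partial_y^\alpha f_w$ the weight $w-i+j$. A field $f\in\mathcal F$ is **aligned** if its derivatives of order at most $r$ satisfy two conditions on $\Pi$: those of positive weight vanish, and those of weight zero are independent of $v$. A field is **massless** if some $gf$ is aligned, and **massive** otherwise. The **profile** $p_f$ of a field is the collection
$$p_{ij}(y)=\partial_u^i\partial_v^jf_{i-j}(0,0,y),\qquad i+j\le r .$$

These names refer only to the behaviour under boosts; no field equation is imposed. The space of profiles is
$$\mathcal P=\prod_{i+j\le r}C^r(\mathbb R^{n-1},V_{i-j}).$$
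The group $M'$ acts on it by $mp_f=p_{mf}$. Only integer weights occur, so this is an action of $\mathrm O(n-1)$.

It is convenient to get rid of indices and derivatives. For finite $k\le r$, let $j^kf=(f,Df,\dots,D^kf)$, with values in $J^k=\bigoplus_{i\le k}S^iE^*\otimes V$. On $Z^k=E\oplus(J^k)^*$ define the scalar function
$$F^k_f(x,\xi)=\langle\xi,j^kf(x)\rangle .$$
The map $f\mapsto F_f^k\in C(Z^k)$ is continuous and equivariant. We take the inclusions $Z^k\subset Z^{k+1}$ to be isometric. Call a function $F\in C(Z)$ **flat** if
$$F(z)=F(z_0)\qquad\text{for all }z\in Z_{\le0}. \tag{2}$$
We have $E_{\le0}=\Pi$, and negative weights of $\xi$ pair with positive weights of the jet. Hence $f$ is aligned exactly when every $F^k_f$ is flat. The profile is the same information as the restrictions $p_f^k=F^k_f|_{Z_0^k}$.

Now measure the failure of (2) in all null directions:
$$\mu_{k,R}(f)=\min_{\kappa\in K}\ \max_{z\in Z^k_{\le0},\ |z|\le R}\big|F^k_{\kappa f}(z)-F^k_{\kappa f}(z_0)\big|. \tag{3}$$
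This is continuous, $K$-invariant, nondecreasing in $k$ and $R$, and depends only on $f|_{B_R}$. A **gate** is a function $\theta=(\mu_{k,R}-\varepsilon)_+$ with $\varepsilon>0$. Given a gate, a number $\eta>0$ and a continuous $N:\mathcal F\to W$, define, using Haar measure,
$$\Theta(f)=\int_G\theta(g^{-1}f)\,dg,\qquad (SN)(f)=\frac{\int_G\theta(g^{-1}f)\,\rho(g)N(g^{-1}f)\,dg}{\max(\eta,\Theta(f))}. \tag{4}$$
We call $SN$ a **steered network** when $N$ is a one-hidden-layer perceptron applied to finitely many samples of $f$. The activation is any fixed continuous non-polynomial function.

**Theorem 1 (massive fields).** *Let $W$ be arbitrary.*

*(a) Every $SN$ is a steerable functional that vanishes on massless fields. A steered network has a locally bounded receptive field: near each $f$, it depends only on the restriction of the input to one ball.*

*(b) For uniform convergence on compact subsets of $\mathcal F$, the closure of the steered networks is the set of all steerable functionals that vanish on massless fields.*

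*(c) Let $A$ be a compact set of massive fields. Let $\varphi_0:A\to W$ be continuous and satisfy (1) whenever $f,gf\in A$. Then $\varphi_0$ extends to a steerable functional that vanishes on massless fields.*

In particular, at a massive field with stabilizer $H$, the possible outputs are exactly $W^H$. This is the stabilizer rule of [1], now for nonlinear layers. At massless fields the answer is different.

**Theorem 2 (massless fields).**

*(a) For every steerable functional $\varphi$ there is a continuous $M'$-equivariant map $\psi:\mathcal P\to W_0$ such that*
$$\varphi(f)\in\psi(p_f)+W_{<0}\qquad\text{for all aligned }f.$$
*In the scalar case, $\varphi(f)=\psi(p_f)$.*

*(b) Every continuous $\mathrm O(n-1)$-invariant function $\psi:\mathcal P\to\mathbb R$ arises in this way from a scalar steerable functional.*

*(c) Two fields give the same value to all scalar steerable functionals if and only if they lie in one $G$-orbit, or both are massless and the profiles of aligned representatives lie in one $\mathrm O(n-1)$-orbit.*

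For scalar outputs this describes all solutions of (1). Choose any invariant function $\psi$ of the profile, extend it by Theorem 2(b), and add any limit of steered networks.

As a short example, take continuous scalar fields on $\mathbb R^{1,3}$. A field is massless when it is constant along each light ray of some null hyperplane through $0$. These rays form a Euclidean plane, and the profile is an image on that plane. On such inputs, a scalar steerable functional is precisely an $\mathrm O(2)$-invariant function of a planar image.

## 3 The two cases

We use three standard facts: the Cartan, Iwasawa and Bruhat decompositions [17].

* **(G1)** Every $g\in G$ is $\kappa'b_t\kappa$ with $\kappa,\kappa'\in K$ and $t=t(g)\ge0$. Using $\sigma$, it can also be written $\kappa'b_{-t}\kappa$. We have $t(g^{-1})=t(g)$, and the sets $\{t(g)\le T\}$ are compact.
* **(G2)** Let $U$ be the group of null rotations preserving $\Pi$. For $\nu\in U$, the operator $\nu-1$ strictly lowers weights in every representation. With $P=M\{b_t\}U$, we have $G=PK$.
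* **(G3)** Let $\bar P=\sigma P\sigma^{-1}$. Multiplication maps $U\times\bar P$ homeomorphically onto an open subset of $G$. The images of $U$ and $\sigma^{-1}U$ cover the sphere $G/\bar P$. If $q_j$ converges in $\bar P$ and $t_j\to\infty$, then $b_{-t_j}q_jb_{t_j}$ converges.

By (G2), if $F$ is flat and $q=mb_t\nu\in P$, then $qF$ is flat and $(qF)|_{Z_0}=m(F|_{Z_0})$. Thus every massless field can be aligned by an element of $K$. Also, null rotations do not change the profile of an aligned field. So the profile does not depend on the choice of a second null direction, which is the gauge choice discussed in [1].

### 3.1 Massive fields

The sets of $\kappa$ for which the maximum in (3) vanishes are compact, and decrease as $k$ and $R$ grow. Therefore
$$f\text{ is massive}\iff\mu_{k,R}(f)>0\text{ for some }k,R. \tag{5}$$
By monotonicity, on any compact set of massive fields some gate is strictly positive.

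**Lemma 1.** *For every gate $\theta$ and every $f\in\mathcal F$, there are a neighbourhood $O$ of $f$ and a compact $C\subset G$ such that $\theta(g^{-1}f')=0$ for all $f'\in O$ and $g\notin C$.*

*Proof.* Let $\omega_f$ be the modulus of continuity of $F_f^k$ on the ball of radius $R$ in $Z^k$. Write $g=\kappa'b_{-t}\kappa$ with $t=t(g)$. By $K$-invariance,
$$\mu_{k,R}(gf)\le\max_{z\in Z^k_{\le0},\,|z|\le R}\big|F^k_{\kappa f}(b_tz)-F^k_{\kappa f}(z_0)\big|\le\omega_f(Re^{-t/2}), \tag{6}$$
because $|b_tz|\le R$ and $|b_tz-z_0|\le Re^{-t/2}$.

Choose $T$ with $\omega_f(Re^{-T/2})\le\varepsilon/2$. Let $O$ consist of the $f'$ with $|F^k_{f'}-F^k_f|<\varepsilon/4$ on that ball. Then $\mu_{k,R}(gf')\le\varepsilon$ for $f'\in O$ and $t(g)\ge T$. Take $C=\{t(g)\le T\}$. ∎

The lemma holds at every field, including the massless ones. It also shows that massive fields have compact stabilizers.

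*Proof of Theorem 1.* (a) By Lemma 1, near each $f$ the integrals in (4) run over a fixed compact set $C$, and their integrands are jointly continuous. So $\Theta$ and $SN$ are continuous. Left invariance of Haar measure shows that $\Theta$ is invariant and that $SN$ satisfies (1). By (5), the gate vanishes on the whole orbit of a massless field. If $\theta$ and $N$ read only $B_{R'}$, then near $f$ the functional $SN$ reads only the compact set $CB_{R'}$.

(b) One inclusion follows from (a). For the other, let $\varphi$ vanish on massless fields, let $A\subset\mathcal F$ be compact, and let $\delta>0$. The set $A_1=\{f\in A:|\varphi(f)|\ge\delta\}$ is compact and consists of massive fields. Choose a gate positive on $A_1$, and $\eta>0$ with $\Theta\ge\eta$ on $A_1$. By (1),
$$S\varphi=\frac{\Theta}{\max(\eta,\Theta)}\,\varphi,$$
so $|S\varphi-\varphi|\le\delta$ on $A$.

Lemma 1 gives one compact $C\ni1$ that works for all $f\in A$, and $A'=C^{-1}A$ is compact. Continuous functions of finitely many samples form an algebra separating the points of $A'$. By the Stone–Weierstrass theorem and the density of perceptrons in the continuous functions on compact subsets of Euclidean space [18], there is a perceptron $N$ with $|N-\varphi|\le\delta/\max_{g\in C}\|\rho(g)\|$ on $A'$. Then $|SN-\varphi|\le2\delta$ on $A$.

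(c) Choose a gate positive on $A$, put $\eta=\min_A\Theta$, and let $C$ and $A'$ be as above. Define
$$N(g^{-1}f)=\rho(g)^{-1}\varphi_0(f),\qquad g\in C,\ f\in A.$$
This is well defined by the hypothesis on $\varphi_0$. It is continuous, since $C\times A\to A'$ is a continuous surjection of compact Hausdorff spaces. Extend $N$ to the metrizable space $\mathcal F$ by Tietze's theorem. Then $SN=\varphi_0$ on $A$. ∎

For later use, let $\Theta_j$ come from the gate with $(k,R,\varepsilon)=(\min(j,r),j,1/j)$, and put
$$\Theta_\infty=\sum_{j\ge1}2^{-j}\min(1,\Theta_j). \tag{7}$$
This is a scalar steerable functional, and it vanishes exactly on the massless fields.

### 3.2 Massless fields

#### What a layer cannot see

We will repeatedly use the following observation:
$$h\text{ has compact support disjoint from }\Pi\quad\Longrightarrow\quad b_th\to0\ \text{ as }t\to\infty. \tag{8}$$
Indeed, the support of $b_th$ leaves every ball.

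**Lemma 2.** *There are $M'$-equivariant maps $e_l:\mathcal P\to\mathcal F$ with the following property. Every aligned $f$ is the limit of a sequence $f^{(l)}$ such that $b_tf^{(l)}\to e_l(p_f)$ as $t\to\infty$, for each $l$.*

*Proof.* Suppose a field vanishes on $\Pi$ together with its derivatives of order at most $k$. It is then a $C^k$ limit, on bounded sets, of fields as in (8). To see this, multiply it by $(1-\chi(u/\delta))\chi(\delta|x|)$, where $\chi$ is a smooth bump equal to $1$ near $0$. Let $\delta\to0$ and use Taylor's formula in $u$.

Let $r=0$. Define $e_l(p)(u,v,y)=p_{00}(y)$, which is boost invariant. The components of $f-e_l(p_f)$ of weight $w\ge0$ vanish on $\Pi$, so we approximate them by fields as in (8). We approximate the components of negative weight by arbitrary compactly supported ones, whose boosts tend to zero uniformly.

Let $r=\infty$. Define
$$e_l(p)=\sum_{i+j\le2l}\frac{u^iv^j}{i!\,j!}\,p_{ij}(y).$$
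For any field $f$, $e_l(p_f)$ is the boost-invariant part of its Taylor polynomial of degree $2l$ in $(u,v)$. Hence $e_l$ is $M'$-equivariant.

For aligned $f$, expand each $f_w$ in powers $u^i$ with $i\le l+w/2$. By alignment, the coefficient of $u^i$ is a polynomial in $v$ of degree at most $i-w$. The boost multiplies a term $u^iv^jc(y)$ of $f_w$ by $e^{(w-i+j)t}$. So the boosts of this truncated expansion converge to $e_l(p_f)$.

The remainder vanishes on $\Pi$ to an order $k_l$ that tends to infinity with $l$. For large $l$, replace it by a field as in (8) that is within $1/l$ of it in $C^{k_l}(B_l)$. For the finitely many other $l$, drop it. This defines $f^{(l)}$. ∎

*Proof of Theorem 2(a).* By Lemma 2 and (1), $\rho(b_t)\varphi(f^{(l)})\to\varphi(e_l(p_f))$. Hence $\varphi(f^{(l)})$ lies in $W_{\le0}$ and has weight-zero part $\varphi(e_l(p_f))$. Letting $l\to\infty$, we find that $\varphi(f)\in W_{\le0}$, with weight-zero part
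$$\psi(p_f):=\lim_l\varphi(e_l(p_f)).$$

Every $p\in\mathcal P$ is the profile of an aligned field. For $r=0$, take $e_l(p)$. For $r=\infty$, Borel's lemma gives a field with $\partial_u^if(0,v,y)=\sum_jv^jp_{ij}(y)/j!$ for all $i$; each of these sums is finite. So $\psi$ is defined on all of $\mathcal P$, and it is $M'$-equivariant.

The aligned fields form a Fréchet space, and the profile map from it onto $\mathcal P$ is continuous and linear. By the open mapping theorem this map is open. Therefore $\psi$ is continuous. ∎

#### What a layer can see

We must now read off the profile in a way that is invariant and continuous at all fields. An infimum over $G$ is invariant, but in general only upper semicontinuous. It becomes continuous if the comparison is made on a suitable window inside *two* null hyperplanes.

Fix a representation $Z$. By (G3) and compactness, there is a relatively compact open set $U_1\subset U$ such that
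$$\text{for every }g\in G,\qquad g\in U_1\bar P\quad\text{or}\quad\sigma g\in U_1\bar P. \tag{9}$$
Choose $C_1\ge1$ bounding the operator norms on $Z$ of the elements of $U_1$. The window is the $M'$-invariant set
$$\Omega=\{z\in Z_{\le0}\cup Z_{\ge0}:\ |z|\le C_1(1+|z_0|)\}.$$
For $p,p'\in C(Z_0)$ and $F\in C(Z)$, put
$$d(p,p')=\sup_{z_0\in Z_0}e^{-|z_0|}\min\big(1,|p(z_0)-p'(z_0)|\big),\qquad\bar d(p,p')=\min_{m\in M'}d(p,mp'),$$
$$Q_p(F)=\sup_{z\in\Omega}e^{-|z_0|}\min\big(1,|F(z)-p(z_0)|\big),\qquad D_p(F)=\inf_{g\in G}Q_p(gF).$$
The metric $d$ is $M'$-invariant and defines locally uniform convergence, so $\bar d$ is a pseudometric. The function $Q_p$ is continuous, since $\Omega\cap\{|z_0|\le R\}$ is compact. We have $Q_{mp}(mF)=Q_p(F)$, and hence $D_{mp}=D_p$, for $m\in M'$.

**Lemma 3.** *The function $D_p$ is $G$-invariant and continuous on $C(Z)$. If $F$ is flat, then $D_p(F)=\bar d(p,F|_{Z_0})$.*

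*Proof.* Invariance is clear.

*Step 1: an upper bound.* We claim that for every $F$,
$$D_p(F)\le\sup_{z\in Z_{\le0}}e^{-|z_0|}\min\big(1,|F(z)-p(z_0)|\big). \tag{10}$$
Consider $(b_tF)(z)=F(b_{-t}z)$ for $z\in\Omega$. If $z\in Z_{\le0}$, then $b_{-t}z$ lies in $Z_{\le0}$ and has the same weight-zero part. If $z\in Z_{\ge0}$ and $|z_0|\le R$, then $b_{-t}z\to z_0$ uniformly as $t\to\infty$. Points with $|z_0|>R$ contribute at most $e^{-R}$. Hence $\limsup_tQ_p(b_tF)$ is at most the right side of (10).

*Step 2: flat functions.* Let $F$ be flat and put $p'=F|_{Z_0}$. Applying (10) to $mF$ for $m\in M$, and using $D_{\sigma p}=D_p$, gives $D_p(F)\le\bar d(p,p')$.

For the reverse inequality, take $g\in G$ and apply (9) to $g\sigma^{-1}$. After replacing $(g,p)$ by $(\sigma g,\sigma p)$ if necessary, we have $g=\nu\sigma q$ with $\nu\in U_1$ and $q\in P$. Let $m$ be the $M$-component of $q$. For $z_0\in Z_0$, the point $\nu z_0$ lies in $\Omega$ and has weight-zero part $z_0$. Moreover,
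$$(gF)(\nu z_0)=(\sigma qF)(z_0)=(\sigma mp')(z_0).$$
Thus $Q_p(gF)\ge d(p,\sigma mp')\ge\bar d(p,p')$.

*Step 3: continuity.* As an infimum of continuous functions, $D_p$ is upper semicontinuous. For lower semicontinuity, suppose that $F_j\to F$ and $Q_p(g_jF_j)\to a$. We must show that $D_p(F)\le a$. This is immediate if $g_j$ has a convergent subsequence.

Otherwise, pass to a subsequence with $g_j=\kappa'_jb_{t_j}\kappa_j$, where $t_j\to\infty$ and both $\kappa_j$ and $\kappa_j'$ converge. By (9), after replacing $(g_j,p)$ by $(\sigma g_j,\sigma p)$ if necessary, the limit of $\kappa'_j$ lies in the open set $U_1\bar P$. So for large $j$ we have $\kappa_j'=\nu_jq_j$, with $\nu_j\in U_1$ and $q_j$ convergent in $\bar P$. Then
$$g_j=\nu_jb_{t_j}c_j,\qquad c_j=b_{-t_j}q_jb_{t_j}\kappa_j,$$
and $c_j$ converges to some $c\in G$ by (G3).

Fix any $z\in Z_{\le0}$. The point $\nu_jb_{t_j}z$ lies in $Z_{\le0}$ and has weight-zero part $z_0$. Its norm is at most $C_1|b_{t_j}z|$, and $b_{t_j}z\to z_0$. So it lies in $\Omega$ for large $j$. Since
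$$(c_jF_j)(z)=(g_jF_j)(\nu_jb_{t_j}z),$$
we get in the limit
$$e^{-|z_0|}\min\big(1,|(cF)(z)-p(z_0)|\big)\le a .$$
This holds on all of $Z_{\le0}$. By (10), $D_p(F)=D_p(cF)\le a$. ∎

*Proof of Theorem 2(b).* Write $d_k$ and $\bar d_k$ for the distances belonging to $Z^k$, viewed as pseudometrics on $\mathcal P$. The $d_k$ increase with $k$ and define the topology of $\mathcal P$. Choose a dense sequence $\pi_i$ in $\mathcal P$ and define
$$\Xi(f)=\Big(\Theta_\infty(f),\ \big(D_{\pi_i^k}(F_f^k)\big)_{i,k}\Big)\in[0,1]^{\mathbb N}.$$
This map is continuous and invariant. Its image $Y$ is metrizable. The image $Y_0$ of the aligned fields is the zero set of the first coordinate in $Y$, so it is closed in $Y$.

Suppose that $f_j$ and $f$ are aligned and $\Xi(f_j)\to\Xi(f)$. Lemma 3 and the triangle inequality give
$$\limsup_j\bar d_k(p_{f_j},p_f)\le2\,\bar d_k(\pi_i,p_f)\qquad\text{for all }i,k.$$
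By density, $\bar d_k(p_{f_j},p_f)\to0$ for every $k$. A diagonal choice gives $m_j\in M'$ with $m_jp_{f_j}\to p_f$. Hence $\psi(p_{f_j})\to\psi(p_f)$.

It follows that $\Xi(f)\mapsto\psi(p_f)$ is well defined and continuous on $Y_0$. Extend it to $Y$ by Tietze's theorem and compose with $\Xi$. ∎

*Proof of Theorem 2(c).* The stated conditions are sufficient by (1) and part (a). Two massive fields in different orbits are separated by Theorem 1(c). A massive field is separated from a massless one by $\Theta_\infty$. If two profiles lie in different $M'$-orbits, then some $\bar d_k$ between them is positive, since $M'$ is compact. The corresponding aligned fields are then separated by Lemma 3. ∎

## 4 Examples and consequences

### 4.1 Localized inputs

For $X\subset E$, define the **null hull**
$$\widehat X=\{x\in E:\ \text{every null hyperplane through }x\text{ meets }X\}.$$

**Theorem 3.** *(a) If $f$ is supported in a compact set $X$, then $\Phi f=\Phi0$ outside $\widehat X$, for every layer $\Phi$ of any output type.*

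*(b) For every bounded open set $O$, there are a smooth field $f$ supported in $\overline O$ and a scalar layer $\Phi$ with $\Phi0=0$ and $\Phi f>0$ on all of $\widehat O$.*

*(c) The fields $f$ such that $\tau_xf$ is massive for every $x$ form a dense $G_\delta$ subset of $\mathcal F$.*

**Lemma 4.** *Let $\zeta\in W$. If $\rho(b_tg)\zeta\to0$ as $t\to\infty$ for all $g$ in a nonempty open subset of $G$, then $\zeta=0$.*

*Proof.* We have $\rho(g)\zeta\in W_{<0}$ on that open set, and hence on all of $G$ by analyticity and connectedness. So the orbit of $\zeta$ spans a subrepresentation with only negative weights. Since $\sigma$ reverses weights, this subrepresentation is zero. ∎

*Proof of Theorem 3.* (a) By translation, it suffices to treat the point $0\notin\widehat X$. The $g$ with $gX\cap\Pi=\emptyset$ form a nonempty open set. For these, $b_tgf\to0$ by (8). As $\varphi(0)$ is fixed by $G$, we get $\rho(b_tg)(\varphi(f)-\varphi(0))\to0$. Apply Lemma 4.

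(b) The values on $\Pi$ of an aligned field with compact support lie in $V_{<0}\ne V$. So a compactly supported field is massive if its values on every null hyperplane through $0$ span $V$.

Take a smooth $\chi\ge0$ that is positive exactly on $O$. In a basis of $V$, put
$$f(x)=\chi(x)\,\big(1,|x|^2,|x|^4,\dots,|x|^{2(\dim V-1)}\big).$$
The Euclidean norm takes infinitely many values on any open piece of a hyperplane. By the Vandermonde determinant, the values of $f$ on any hyperplane meeting $O$ span $V$. Hence $\Theta_\infty(\tau_xf)>0$ for $x\in\widehat O$.

(c) For each ball $B$, the condition $\min_{x\in B}\Theta_\infty(\tau_xf)>0$ is open. It is also dense: cut off any field outside a large ball, and add the field from (b) for a spherical shell lying still further out. Now apply Baire's theorem. ∎

For example, the causal diamond with tips $a$ and $a'$ is defined by $\lambda\cdot a\le\lambda\cdot x\le\lambda\cdot a'$ for all future null vectors $\lambda$. It is its own null hull, and it is also the null hull of the segment $[a,a']$. So *no layer carries a signal out of a causal diamond*, while an input in a thin tube around the axis can influence the whole diamond.

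Theorem 3 also applies to the kernels of [1]. Let a steerable kernel $\mathcal K$, viewed as a distribution, have a point $x\ne0$ in its support. There are test fields $f$, supported arbitrarily near $0$, with $(\mathcal K*f)(x)\neq0$. Once the support is small enough, $(\Phi f)(x)=(\Phi0)(x)$ for every layer. Thus layers cannot approximate this convolution even on the two inputs $0$ and $f$.

### 4.2 The usual building blocks

Call $\varphi$ **pointwise** if $\varphi(f)$ depends only on the derivatives of $f$ at $0$ of order at most $r$.

Write $\Delta_h\varphi(f)=\varphi(f+h)-\varphi(f)$. Say that $\varphi$ has **body order at most $\ell$** if $\Delta_{h_0}\cdots\Delta_{h_\ell}\varphi=0$ whenever the $h_i$ have pairwise disjoint compact supports in $E\setminus\{0\}$. This covers integrals over $(x_1,\dots,x_\ell)$ of arbitrary functions of these points and of $f(0),f(x_1),\dots,f(x_\ell)$, as in message passing.

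**Theorem 4.** *Let $\varphi$ be a steerable functional.*

*(a) Suppose that for every $\delta>0$ there is an $R$ such that $|\varphi(f)-\varphi(f')|\le\delta$ for all $f,f'$ that agree on $B_R$. Then $\varphi$ is pointwise. This applies to uniformly continuous functionals and to polynomial ones.*

*(b) Let $r=0$ and let $V$ be trivial. If $\varphi$ has finite body order, then it is pointwise and takes values in $W^G$.*

*(c) Let $r=0$, let $V$ be trivial, and let $\varphi$ be scalar and not pointwise. There are $c,\delta>0$ such that, for all large $\Lambda$, two $\Lambda$-Lipschitz fields agree on $B_{c\Lambda}$ and have outputs differing by $\delta$. Their supremum norms are bounded independently of $\Lambda$. Conversely, for each steered network on such inputs there is a $c'$ such that $\Lambda$-Lipschitz fields agreeing on $B_{c'\Lambda}$ have the same output.*

*Proof.* (a) Let $h$ have compact support disjoint from some null hyperplane through $0$. For $g$ in a nonempty open set, the fields $b_tgf$ and $b_tg(f+h)$ agree on any given ball once $t$ is large. So $\rho(b_tg)\Delta_h\varphi(f)\to0$, and Lemma 4 gives $\Delta_h\varphi=0$.

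Every $x\ne0$ has a neighbourhood missed by some null hyperplane through $0$. By a partition of unity, $\Delta_h\varphi=0$ for all $h$ compactly supported in $E\setminus\{0\}$. Such $h$ are dense among the fields whose derivatives of order at most $r$ vanish at $0$. Hence $\varphi$ is pointwise.

A continuous multilinear map on $\mathcal F$ is bounded by a product of seminorms on one ball. So polynomial functionals satisfy the hypothesis, as do uniformly continuous ones.

(b) Let $a$ be the constant field $f(0)$. We show that $\varphi(f)=\varphi(a)$. By density, we may assume that $h=f-a$ has compact support $X\not\ni0$.

Since $n\ge2$, a generic null hyperplane through $0$ avoids any given $\ell$ nonzero points. By compactness, there is $\delta>0$ such that any $\ell$ points of $X$ are at distance more than $2\delta$ from one such hyperplane. Use a partition of unity to write $h=\sum_ih_i$, a finite sum of nonzero fields with supports in $X$ of diameter at most $\delta$. Then
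$$\varphi(a+h)=\sum_I\Delta_I\varphi(a),\qquad\Delta_I=\prod_{i\in I}\Delta_{h_i}.$$

If $I$ contains $\ell+1$ pairwise disjoint supports, its term vanishes. Otherwise a maximal disjoint subfamily has at most $\ell$ members, so all the supports in $I$ lie within $2\delta$ of $\ell$ points. Some null hyperplane through $0$ then misses all of them. Apply Theorem 3(a) to the steerable functional $\varphi(a+\cdot)$. It gives $\varphi(a+\sum_{i\in I'}h_i)=\varphi(a)$ for all $I'\subset I$. So only the term $I=\emptyset$ survives.

(c) By the proof of (a), there are $f$ and $h$ with $\Delta_h\varphi(f)\neq0$, where $h$ has compact support disjoint from a null hyperplane through $0$. By approximation and a rotation, we may assume that both are smooth with compact support and that the hyperplane is $\Pi$. The fields $b_tf$ and $b_t(f+h)$ have Lipschitz constants $O(e^t)$. They agree on a ball of radius proportional to $e^t$, and their outputs and supremum norms do not depend on $t$.

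For the converse, if $f$ is $\Lambda$-Lipschitz, the first inequality in (6) gives $\mu_{0,R}(gf)\le\Lambda R^2e^{-t(g)}$. So only $g$ with $e^{t(g)}<\Lambda R^2/\varepsilon$ contribute to (4). Such a $g$ enlarges the window by a factor of at most $e^{t(g)}$. ∎

By (b) and induction, any stack of layers of finite body order is pointwise on continuous scalar inputs, whatever the hidden tensor types. So on these inputs, three features of (4) are shared by every non-pointwise scalar layer: an input-dependent window, infinite body order, and a worst-case window radius that grows at least linearly with the Lipschitz constant. Formula (4) attains this linear rate.

### 4.3 Rough inputs

Now replace $\mathcal F$ by the local Sobolev space $H^s_{\rm loc}(E,V)$, keeping the outputs continuous. By Theorem 4(a), a nonzero linear steerable functional is a distribution supported at $0$, which requires $s>(n+1)/2$. The nonlinear threshold does not depend on the dimension.

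**Theorem 5.** *If $s\le1/2$, every steerable functional on $H^s_{\rm loc}(E,V)$ is constant. If $s>1/2$, there is a nonconstant scalar one.*

*Proof.* For $s\le1/2$, smooth fields with compact support disjoint from $\Pi$ are dense. This follows by duality from the fact that no nonzero element of $H^{-1/2}$ is supported in a hyperplane [19]. On these fields, the proof of Theorem 3(a) gives $\varphi=\varphi(0)$.

For the second claim, we will find a functional that is nonconstant on smooth fields. So we may assume $1/2<s<1$. Put $\alpha=s-1/2$. By the Sobolev embedding in one variable, an $H^s$ function is a bounded $\alpha$-Hölder function of $u$ with values in $L^2(dv\,dy)$. The same holds with $u$ and $v$ exchanged.

Consider the linear functionals
$$T(h)=\int\langle\chi(v,y),h_w(0,v,y)\rangle\,dv\,dy,$$
where $\chi$ is a test function and either $w>0$, or $w=0$ and $\int\chi\,dv=0$. A continuous field is aligned, in the sense $r=0$, exactly when all of these vanish.

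Let $\|\cdot\|$ be the $K$-invariant norm of $H^s(B_R)$, with $R$ large in terms of the support of $\chi$. For $t\ge0$, put $h'=b_th$, so that
$$h_w(e^{-t}u,v,y)=e^{-wt}h'_w(u,e^{-t}v,y).$$
Use the Hölder bound first for $h$ in $u$, and then for $h'$ in $v$:
$$\begin{aligned}T(h)&=e^{-wt}\int_0^1\!du\int\langle\chi(v,y),h'_w(u,e^{-t}v,y)\rangle\,dv\,dy+O(e^{-\alpha t}\|h\|)\\&=e^{-wt}\int_0^1\!du\int\langle\chi(v,y),h'_w(u,0,y)\rangle\,dv\,dy+O\big(e^{-\alpha t}(\|h\|+\|h'\|)\big).\end{aligned}$$
The last integral vanishes if $w=0$. Otherwise it is $O(\|h'\|)$, and $w\ge1/2>\alpha$. Hence
$$|T(h)|\le C_T\,e^{-\alpha t}\big(\|h\|+\|b_th\|\big). \tag{11}$$

The proof of Theorem 3(b) provides a smooth field $f_*$ that is massive in the sense $r=0$. Since $K$ is compact, there are finitely many $T_i$ such that $\mu(f)=\min_{\kappa\in K}\sum_i|T_i(\kappa f)|$ is positive at $f_*$. Take $R$ large enough for all of them, and define
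$$\theta(f)=\big(\mu(f)-\tfrac12\mu(f_*)\big)_+\,\big(\|f_*\|+1-\|f\|\big)_+ .$$
Suppose $\theta(gf)\ne0$, with $g=\kappa'b_{-t}\kappa$. Applying (11) to $h=b_{-t}\kappa f$ gives
$$\tfrac12\mu(f_*)\le Ce^{-\alpha t}\big(\|f_*\|+1+\|f\|\big).$$
So $t(g)$ is bounded, locally uniformly in $f$. Therefore $\int_G\theta(g^{-1}f)\,dg$ is continuous and invariant. It is zero at $0$ and positive at $f_*$. ∎

### 4.4 Tensors and spinors

Take $n=3$ and $r=0$. The table shows what a scalar layer sees of an aligned field.

| Input type | Profile, as an $\mathrm O(2)$ feature map on the plane |
|---|---|
| scalar | one scalar |
| four-vector | one planar vector, the transverse part |
| electromagnetic tensor | two pseudoscalars, the longitudinal electric and magnetic components |
| half-integer spin | none, since $V_0=0$ |

Thus every massless field of half-integer spin gives the same scalar output at the origin as the zero field.

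The regularity class matters. The scalar fields $x\cdot x=2uv-|y|^2$ and $-|y|^2$ are both aligned. For $r=0$ they have the same profile, so no scalar steerable functional distinguishes them. For $r=\infty$ they differ in $p_{11}$, and the wave operator does.

#### Comment: tensor outputs on massless fields

Theorem 2(b) does not extend to arbitrary $W$. Let $n\ge3$ and $r=0$, take scalar inputs, and put $f(x)=x^1$. Its stabilizer contains $H=\mathrm{Spin}^+(1,n-1)$, which contains $b_t$ and $\sigma$.

For $h$ as in (8) and $g\in H$ near the identity, $b_tg(f+h)\to f$. Lemma 4, applied to $H$, gives $\varphi(f+h)=\varphi(f)$. By density, this holds for every $h$ vanishing on $\Pi$, and in particular for $h=\nu f-f$ with $\nu\in U$. So $\varphi(f)$ is fixed by $U$ and by $\sigma U\sigma^{-1}$, which generate $G$.

For four-vector outputs this forces $\varphi(f)=0$. The smoothed planar gradient is a continuous $M'$-equivariant function of the profile that does not vanish at $p_f$. It therefore comes from no layer.

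## 5 Conclusions

Exact Lorentz equivariance is compatible with a nontrivial receptive field, provided the input is allowed to choose the window. On compact sets of massive fields, steerability is the only constraint on a continuous map, and one averaging formula reaches every solution. On massless fields, a scalar layer is an arbitrary continuous $\mathrm O(n-1)$-invariant function of the transverse profile. In four dimensions, this leads from the Lorentz group back to the rotations and reflections of the plane.

For non-scalar outputs on massless fields we have proved only the necessary condition of Theorem 2(a), and Section 4.4 shows that it is not sufficient in general. The classification also leaves out $C^r$ inputs with $0<r<\infty$ and groups of higher real rank. Finally, (4) is a continuum construction, and we have not studied its discretization or tested it in experiments.
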